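# On the Limits of Learnability of $k$-Term DNF Formulas: Nearly $\log^3 n$ Terms in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alman, Nadimpalli, Patel and Servedio have shown that $k$-term DNF formulas over $n$ variables can be exactly learned with equivalence and membership queries in time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$. This was the first improvement on the 1992 algorithm of Blum and Rudich. We give a randomized algorithm that takes time $\mathrm{poly}(n)\,2^{O(k^{1/3}\log^{4/3}k)}$, which raises the number of terms learnable in polynomial time from $(\log n)^{2-o(1)}$ to $(\log n)^{3-o(1)}$. The algorithm comes from general techniques that use membership queries to let the number of terms play the role of the number of variables. As a further application, we reduce PAC learning of $k$-term DNF formulas with membership queries to agnostic learning of conjunctions over $O(k\log^2k)$ variables without queries. Any improvement in the exponent for the latter problem therefore carries over to the former.

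**Keywords:** Exact learning, PAC learning, membership queries, DNF formulas

## 1. Introduction

### 1.1. The DNF problem

Whether DNF formulas can be learned in polynomial time has been open since Valiant (1984) introduced the PAC model. For formulas of polynomial size over $n$ variables, the best published running time is the $2^{\tilde O(n^{1/3})}$ of Klivans and Servedio (2004). Their algorithm also works in the exact model of Angluin (1988), and it asks no membership queries. Angluin and Kharitonov (1991) showed, under cryptographic assumptions, that such queries make no difference to the polynomial-time predictability of the whole class.

A second route to the same bound goes through agnostic learning. Kearns, Schapire and Sellie (1994) observed that an agnostic learner for conjunctions can be boosted into a learner for DNF formulas. Diakonikolas, Kane and Ren (2025) and Chen, Patel and Servedio (2026) gave agnostic learners for conjunctions with exponent $\tilde O(n^{1/3})$. All these exponents grow with the number of variables, even if the target has few terms.

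### 1.2. Formulas with few terms

When there are few terms, membership queries are a great help. Pillaipakkamnatt and Raghavan (1996) asked for the limiting number of terms, as a function of $n$, up to which polynomial-time learning is possible. They studied proper learning, in which a hypothesis may have no more terms than the target. There, $\sqrt{\log n}$ terms can be learned (Bshouty, Goldman, Hancock & Matar, 1993), and they showed under a complexity assumption that some fixed power of $\log n$ terms cannot. Hellerstein and Raghavan (2005) proved an unconditional negative result for $\log^{3+\epsilon}n$ terms.

We study the same question with no restriction on the hypotheses. Blum and Rudich (1992) learned $k$-term formulas in time $\mathrm{poly}(n)\,2^{O(k)}$, which is polynomial for $k=O(\log n)$. Several quite different methods later gave the same bound (Bshouty, 1995; Kushilevitz, 1997; Beimel et al., 2000). It stood until Alman, Nadimpalli, Patel and Servedio (2025b) obtained randomized time $\mathrm{poly}(n)\,2^{\tilde O(\sqrt k)}$.

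Their algorithm finds all but $O(k)$ literals of each term and confines the missing ones to a set of $\mathrm{poly}(k)$ variables. It then approximates the missing part by a polynomial. The exponent $\sqrt k$ is the degree needed to approximate a conjunction of $k$ literals.

### 1.3. Our results

We prove the following.

1. The class of $k$-term DNF formulas is exactly learnable with equivalence and membership queries in expected time $\mathrm{poly}(n)\,2^{O(k^{1/3}\log^{4/3}k)}$. In particular, formulas with $O(\log^3n/(\log\log n)^4)$ terms are learnable in polynomial time (Corollaries 1 and 2).

2. PAC learning of $k$-term DNF formulas with membership queries reduces to agnostic learning of conjunctions over $O(k\log^2k)$ variables. If conjunctions over $m$ variables can be agnostically learned to excess error $\gamma$ in time $\exp(m^\alpha\,\mathrm{polylog}(m/\gamma))$, then $k$-term formulas can be learned in time $\mathrm{poly}(n)\,2^{\tilde O(k^\alpha)}$ (Theorem 3 and Corollary 3).

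3. Exact learning of $k$-term DNF formulas over $n$ variables reduces, in randomized polynomial time, to the same problem over $\mathrm{poly}(k)$ variables (Theorem 1).

The first result is the Klivans–Servedio bound with the number of terms in place of the number of variables. A smaller power of $k$ would improve on their bound for $n$-term formulas over $n$ variables. Our hypotheses are Boolean circuits. By the reduction of Pillaipakkamnatt and Raghavan, a proper learner of this speed would solve an NP-complete exact cover problem on $q$ elements in randomized time $2^{\tilde O(q^{1/3})}$.

The main new idea is in the form of the hypothesis. It does not try to decide which terms an input $x$ satisfies. It selects about $k$ literals of $x$, meant as a proof that $x$ is negative, and then judges only those literals. If it wrongly accepts or fails to complete such a proof, we have a short partial assignment $c$ that is consistent with some term. Membership queries inside the subcube $c$ then reveal, in a short list, all the literals of one such term that lie outside $c$. What remains is a conjunction over a *known* set of about $k$ variables. We may never obtain this information for every term, and we show that we do not need to.

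Several ingredients come from earlier work.

- The use of a linear learner over polynomial features that are built adaptively is due to Alman et al. (2025b).
- The division of examples into light and heavy ones in Section 4, which yields the cube root for a conjunction over a known set of variables, is due to Diakonikolas, Kane and Ren (2025). Patel (2026) applied their algorithm to DNF formulas whose terms lie in blocks of variables fixed in advance.
- Lemma 1 is a deterministic form, with some extra properties, of the theorem of Alman et al. (2025a) that one term of a DNF formula can be list-decoded in quasipolynomial time. Their proof uses random walks, and ours uses local search. They also test nearby terms for being approximate implicants, for a different purpose.

Section 2 gives definitions and Section 3 develops the general techniques. Section 4 treats the exact model and Section 5 the PAC model.

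## 2. Definitions and Terminology

### 2.1. Preliminaries

A *partial assignment* is a set of literals over $v_1,\dots,v_n$ with no complementary pair. It is an *assignment* if it has $n$ literals. We order the literals of an assignment by the indices of their variables. Terms are also regarded as partial assignments, so an assignment $x$ satisfies a term $T$ when $T\subseteq x$.

For a set $z$ of literals, $\bar z$ is the set of their complements. We say that $z$ *kills* $T$ if $T\cap\bar z\ne\emptyset$, and otherwise that $T$ *survives* $z$. The assignment obtained by overwriting $x$ with a partial assignment $z$ is denoted $x[z]$. We write $x[\ell]$ for $x[\{\ell\}]$.

The target $f$ is a fixed DNF formula with at most $k$ terms, and the bound $k\ge2$ is known to the learner. An assignment $x$ is *positive* if $f(x)=1$ and *negative* otherwise. Two observations are used throughout.

- If $x$ satisfies $T$ and $T$ survives $z$, then $x[z]$ satisfies $T$.
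- If $x$ is positive and $x[\ell]$ is negative, then every term of $f$ satisfied by $x$ contains $\bar\ell$.

Logarithms are to base 2, and $\triangle$ denotes symmetric difference.

### 2.2. Models of learning

A *membership query* on $x$ returns $f(x)$. An *equivalence query* presents a circuit $h$. The teacher answers "Yes" if $h\equiv f$, and otherwise returns an $x$ with $h(x)\ne f(x)$. The teacher may base its choice on the whole history, including the learner's past coin tosses. The learner pays for writing down its queries.

An algorithm *exactly learns a class in time $B$* if, for every target in the class and every teacher, it receives "Yes" within $B$ steps with probability at least $1/2$. Restarting it after every $B$ steps gives success within $jB$ steps with probability at least $1-2^{-j}$. The restarted algorithm never errs and has expected time $O(B)$.

In the *extended PAC model*, the learner has membership queries and labeled examples drawn from an arbitrary unknown distribution. With probability at least $1-\delta$, it must output a circuit with error at most $\epsilon$ under that distribution.

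An *agnostic learner for conjunctions with time $t(m,\gamma)$* draws examples from an arbitrary distribution on $\{0,1\}^m\times\{0,1\}$ and asks no queries. Within $t(m,\gamma)$ steps it outputs a circuit. With probability at least $2/3$, the error of this circuit exceeds that of the best conjunction by at most $\gamma$.

## 3. General Techniques

Our first technique extracts information about a term from any subcube in which a positive assignment is known. It takes time $n^{O(\log n)}$. Our second technique makes this affordable by reducing $n$ to $\mathrm{poly}(k)$.

### 3.1. Locating a term in a subcube

Assume $k\le n$, and put
$$r=\lceil\log(8kn)\rceil,\qquad \lambda=\frac1{4n}.$$
Fix a multiset $Y$ of assignments on which any $r$ or fewer variables are uniform and independent. The standard construction from polynomials of degree less than $r$ over a field of characteristic 2 gives $|Y|\le(2n)^r$.

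**Definition 1** Let $P$ be a partial assignment. Its *test points* are the assignments $y[P]$ for $y\in Y$, counted with multiplicity. Its *density* is the fraction of its test points that are positive. A term $T$ of $f$ is *close* to $P$ if $T$ survives $P$ and $|T\setminus P|<r$. A literal $\ell$ is *decisive* for $P$ if at least a $\lambda$ fraction of the test points $u$ have $f(u)=1$ and $f(u[\ell])=0$.

Density and decisiveness can be computed with membership queries. By the independence property of $Y$, each close term is satisfied by some test point. A term that is not close is satisfied by at most a $2^{-r}$ fraction of the test points. Since $k2^{-r}<\lambda$,

$$\text{less than a $\lambda$ fraction of the test points satisfy a term that is not close.}\tag{1}$$

**LEMMA 1** *There is a deterministic procedure* Locate$(c,x)$ *that takes a partial assignment $c$ and a positive assignment $x\supseteq c$, runs in time $n^{O(\log n)}$, and returns a partial assignment $P\supseteq c$ such that:*

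*(a) $P$ has density at least $3/4$, and some term is close to $P$;*

*(b) every term $T$ close to $P$ has $|(T\cup c)\triangle P|<2r$;*

*(c) if $\bar\ell\in P\setminus c$, then $\ell$ is decisive for $P$;*

*(d) if $\ell$ is decisive for $P$, then $\bar\ell$ belongs to a term close to $P$.*

**Proof:** Define the *score* of $P$ as its density minus $\lambda|P|$. Start with $P=x$, whose score is $3/4$. While some partial assignment $P'\supseteq c$ with $|P'\triangle P|\le2r$ has a larger score, replace $P$ by $P'$. Each step examines at most $(2n+1)^{2r}$ candidates, and the score has at most $(|Y|+1)(n+1)$ possible values. This gives the time bound.

The final score, and hence the final density, is at least $3/4$. Together with (1), this proves (a).

For (b), let $T$ be close, so that $|(T\cup c)\setminus P|<r$. Suppose that $P\setminus(T\cup c)$ has at least $r$ literals, and delete $r$ of them from $P\cup T$. The result contains $c$, is shorter than $P$, and differs from $P$ in fewer than $2r$ literals. It contains $T$, so its density is 1. The search would therefore not have stopped at $P$.

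For (c), deleting $\bar\ell$ from $P$ does not raise the score, so it lowers the density by at least $\lambda$. Thus, for at least a $\lambda$ fraction of the $y\in Y$, the point $y[P]$ is positive and $y[P\setminus\{\bar\ell\}]$ is negative. For such $y$ the two points differ, so the second is $y[P][\ell]$.

For (d), by (1) some test point $u$ with $f(u)=1$ and $f(u[\ell])=0$ satisfies a close term. That term contains $\bar\ell$. ∎

By (b), the set $T\setminus c$ appears in the list of all $P'\setminus c$ with $|P'\triangle P|\le2r$. Nothing is learned about $T\cap c$, which is why we shall keep $c$ short.

If the subcube also contains a known negative assignment, we can name a literal of that assignment which kills a located term.

**LEMMA 2** *There is a deterministic procedure* Kill$(z,x,a)$ *that takes a partial assignment $z$, a positive assignment $x\supseteq z$ and a negative assignment $a\supseteq z$, and runs in time $n^{O(\log n)}$. It returns a triple $(c,P,\ell)$, where $z\subseteq c\subseteq a$, $|c|<|z|+k$, $P$ is an output of* Locate *on $c$, and $\ell\in a\setminus c$. Some term $T$ close to $P$ contains $\bar\ell$ and is killed by fewer than $r$ of the literals of $a$ that precede $\ell$.*

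**Proof:** Start with $c=z$ and repeat the following. Compute $P=\text{Locate}(c,x)$. If some literal of $a$ is decisive for $P$, return $(c,P,\ell)$ with $\ell$ the first such literal.

Otherwise, change $x$ into $a$ one variable at a time. This yields a literal $\ell'\in a$ that turns a positive assignment containing $c$ into a negative one. So $\ell'$ kills a term that survives $c$. Since $\ell'$ is not decisive and $P$ has density at least $3/4$, some test point $u$ has $f(u[\ell'])=1$. Add $\ell'$ to $c$, replace $x$ by $u[\ell']$, and repeat.

Each repetition reduces the number of terms that survive $c$ and leaves at least one. Hence fewer than $k$ literals are added.

On return, Lemma 1(d) gives a close term $T$ containing $\bar\ell$. As $T$ survives $c$, we have $\ell\notin c$. Suppose that $\ell''\in a$ precedes $\ell$ and kills $T$. Its complement is not in $c$, because $c\subseteq a$. Nor is its complement in $P\setminus c$, because $\ell''$ would then be decisive. So its complement is in $T\setminus P$, which has fewer than $r$ elements. ∎

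### 3.2. Reducing the number of variables

We next cover $f$ by functions that depend, apart from a known conjunction, on few variables. The first half of the construction is a sparse version of the sweep of Blum and Rudich (1992). The second half suppresses long terms by random restrictions, much as Alman et al. (2025b) do by noise.

**Definition 2** A *block* consists of partial assignments $S,\rho_0,\dots,\rho_k$ on pairwise disjoint sets of variables. Its *components* are the functions $g_i(x)=f(x[S\cup\rho_i])$. The block *accepts* $x$ if $S\subseteq x$ and $g_i(x)=1$ for all $i$.

Each component is a DNF formula with at most $k$ terms, and a membership query to it costs one query to $f$.

A block never accepts a negative assignment. To see this, let $x\supseteq S$ be negative, and choose at most $k$ literals of $x$ that together kill all terms. Some $\rho_i$ avoids their variables, and then $g_i(x)=0$.

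**LEMMA 3** *There are a number $N=N(k)=O(k^6\log^2k)$, with $N\ge k$, and a randomized procedure that builds a block from a positive assignment $x$ in time $\mathrm{poly}(n,k)$. With probability at least $1-1/(4k)$ the block is* good*, meaning that:*

*(a) for some term $T$ satisfied by $x$, it accepts every assignment that satisfies $T$;*

*(b) each of its components depends on at most $N$ variables.*

**Proof:** Put $\beta=1/(16k)$ and
$$p=\frac\beta k,\qquad L=\Big\lceil\frac2p\ln\frac{k^2}\beta\Big\rceil,\qquad p'=\frac{\beta}{(k+1)kL},\qquad L'=\Big\lceil\frac2{p'}\ln\frac{k(k+1)}\beta\Big\rceil,\qquad N=kL'.$$
Draw a partial assignment $\rho$ by including each variable independently with probability $p$ and giving it a random value. Start with $y=x$. For each $\ell\in\rho$ in turn, replace $y$ by $y[\ell]$ if that assignment is positive. For the final $y$, let
$$S=\{\ell\in y: f(y[\bar\ell])=0\}.$$
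Then place each variable outside $S$, independently, in at most one of $\rho_0,\dots,\rho_k$. It goes to each $\rho_i$ with probability $p'$ and receives a random value.

For each term not satisfied by $x$, mark one variable on which $x$ violates it. Each of the following events fails with probability at most $\beta$.

(i) $\rho$ contains no marked variable.

(ii) For all terms $T,T'$ with $|T\setminus T'|\ge L$, the partial assignment $\rho$ kills $T\setminus T'$.

Assume both. By (i), any term $T'$ satisfied by the final $y$ is also satisfied by $x$. Since each variable changes at most once, $T'$ is satisfied throughout the process. Therefore every $\ell\in\rho$ with $\bar\ell\notin T'$ belongs to $y$. By (ii), any two terms $T,T'$ satisfied by $y$ have $|T\setminus T'|<L$.

Fix a term $T$ satisfied by $y$. Then $S\subseteq T$. For each $\ell\in T\setminus S$, the assignment $y[\bar\ell]$ satisfies some term $T'$. If $y$ satisfies $T'$, then $\ell\in T\setminus T'$. If not, $\bar\ell$ is the only literal of $T'$ that $y$ violates. Each $T'$ thus accounts for at most $L$ literals $\ell$, and $|T\setminus S|\le kL$.

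Given this, each of two further events fails with probability at most $\beta$.

(iii) No $\rho_i$ contains a variable of $T\setminus S$.

(iv) Every $\rho_i$ kills every term that has at least $L'$ variables outside $S$.

Event (iii) gives (a) and event (iv) gives (b). The total failure probability is at most $4\beta=1/(4k)$. ∎

**THEOREM 1** *If $k$-term DNF formulas over $N(k)$ variables are exactly learnable in time $B$, then $k$-term DNF formulas over $n$ variables are exactly learnable in time $\mathrm{poly}(n,k,B)$, with $\mathrm{poly}(k,B)$ equivalence queries.*

**Proof:** We maintain a list of blocks, initially empty. Relevant variables are found by the method of Blum, Hellerstein and Littlestone (1995). Each component $g$ has a set $U$ of variables, initially empty. Write $x^U$ for $x$ with all variables outside $U$ set to 0.

For each component we run a copy of the given learner, with restarts, on the $k$-term target $g(x^U)$. The set $U$ is padded to size $N$ with dummy variables, which we set to 0 when we use the copy's hypothesis or give it a counterexample. A copy is suspended whenever it asks an equivalence query.

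Our hypothesis is the disjunction over all blocks of $S\wedge h_0\wedge\dots\wedge h_k$, where $h_i$ is the pending hypothesis for $g_i$. On a counterexample $x$ we take the first of these actions that applies.

1. If some component has $g(x)\ne g(x^U)$, change $x^U$ into $x$ one variable at a time to find a variable outside $U$ on which $g$ depends. Add it to $U$ and start a fresh copy. Give up if $|U|>N$.
2. If some pending hypothesis has $h(x)\ne g(x^U)$, give $x$, restricted to $U$, to its copy as a counterexample.
3. Otherwise our hypothesis agrees at $x$ with the disjunction of the blocks. Blocks accept no negative assignment, so $x$ is positive and no block accepts it. Build a new block from $x$.

With probability at least $3/4$, all of the first $k$ blocks that are built are good. Each good block covers a term that no earlier block covered. In that event there are at most $k$ blocks, no set $U$ outgrows $N$, and at most $Q=k(k+1)(N+1)$ copies are started.

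Every copy sees an initial segment of a dialogue with a legitimate teacher. Hence, with probability at least $3/4$, none of the first $Q$ copies runs for more than $\lceil\log 4Q\rceil B$ steps. When both events occur, only $\mathrm{poly}(k,B)$ actions are possible, and each takes time $\mathrm{poly}(n,k,B)$. ∎

## 4. Exact Learnability of $k$-Term DNF Formulas

We use the following known bound on the approximate degree of the OR function (Buhrman, Cleve, de Wolf & Zalka, 1999). For every integer $W\ge1$ and every $0<\xi\le1/3$, there is a real polynomial $q$ of degree $O(\sqrt{W\log(1/\xi)})$ with $q(0)=1$ and $|q(i)|\le\xi$ for $i=1,\dots,W$. By interpolation we may take the degree to be at most $W$.

The idea of the next theorem is to train one linear predictor to answer two kinds of question about a partial assignment $z$: whether some term survives $z$, and whether a given literal kills a term that survives $z$. On input $x$, the hypothesis keeps adding to $z$ literals of $x$ that are predicted to kill a surviving term. It then asks whether any term is left.

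We cannot always tell that a particular literal was added wrongly. However, at most $k$ additions can be right. A run of $8k$ additions is therefore wrong on average, and for a linear predictor that is enough to make progress. Every other mistake occurs at a short $z$, where Lemmas 1 and 2 are useful.

**THEOREM 2** *For $2\le k\le n$, the class of $k$-term DNF formulas over $n$ variables is exactly learnable in time $n^{O(\log n)}\,2^{O(k^{1/3}\log^{4/3}k)}$.*

**Proof:** Put $W=\lceil k^{2/3}/\log^{1/3}k\rceil$ and $e=\lfloor 9k/W\rfloor$. Let $q$ be the polynomial above for $\xi=1/(8k)$, and let $d\le W$ be its degree. Both $d$ and $e$ are $O((k\log k)^{1/3})$. Newton's formula gives
$$q(u)=\sum_{j=0}^d\alpha_j\binom uj,\qquad |\alpha_j|=\Big|\sum_{i=0}^j(-1)^{j-i}\binom ji q(i)\Big|\le2^j.\tag{2}$$
The remaining parameters are
$$J=28k(e+1),\qquad D=J(2n+1)^{2r}(J+1)^e(9k+1)^d,$$
$$G=(2n+1)\,k\,(18k+2)^d,\qquad \eta=\frac1{4D},\qquad M=32DG^2.$$

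*Records and features.* The algorithm runs for at most $J$ epochs. It keeps a list of *records*, initially empty, which grows by at most one at the end of each epoch. A record is a triple $(z,c,P)$, where $z\subseteq c$, $|c|\le9k$, and $P$ is an output of Locate on $c$. The *pool* $\Pi$ consists of the test points of all the $P$ in the list.

A *frame* is a pair $(S,R)$ obtained as follows. Choose a record $(z_0,c,P)$ and a partial assignment $P'$ with $|P'\triangle P|\le2r$. Choose $j$ records, where $0\le j\le e$, with first entries $z_1,\dots,z_j$. Set
$$S=P'\setminus c,\qquad R=c\setminus(\bar z_1\cup\dots\cup\bar z_j).$$
A partial assignment $z$ is *light* for $R$ if $|R\cap\bar z|\le W$, and *heavy* otherwise. For each frame $(S,R)$ and each $A\subseteq R$ with $|A|\le d$, there is a feature
$$\phi_{S,R,A}(z)=\begin{cases}1&\text{if $S$ survives $z$, $z$ is light for $R$, and $A\subseteq\bar z$,}\\0&\text{otherwise.}\end{cases}$$
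There are at most $D$ features.

A *label* is a literal or the symbol $*$. The vector $\Phi(z,\ell)$ has one coordinate for each pair of a label and a feature. The coordinates with label $\ell$ hold the values of the features at $z$, and the others are 0. Thus $\|\Phi(z,\ell)\|^2\le D$.

*The hypothesis.* A weight vector $w$ defines the following function $H_w$ of an assignment $x$. Start with $z=\emptyset$. While $|z|<8k$ and some $\ell\in x\setminus z$ has $\langle w,\Phi(z,\ell)\rangle\ge1/2$, add the first such $\ell$ to $z$. If $|z|$ reaches $8k$, we say that $x$ *overflows*, and $H_w(x)=1$. Otherwise $H_w(x)=1$ if and only if $\langle w,\Phi(z,*)\rangle\ge1/2$. Evaluating $H_w$ requires no queries.

*An epoch.* Set $w=0$ and repeat the following $M$ times. Ask the equivalence query $H_w$, and halt if the answer is "Yes." Otherwise let $x$ be the counterexample, and let $z$ be the set built in evaluating $H_w(x)$. Choose a sign $\sigma$ and a vector $\psi$ as follows, and replace $w$ by $w+\eta\sigma\psi$.

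*Case 1: $x$ overflows.* Let $\ell_1,\dots,\ell_{8k}$ be the literals of $z$ in the order of their addition. Take $\sigma=-1$ and
$$\psi=\frac1{8k}\sum_{i=1}^{8k}\Phi(\{\ell_1,\dots,\ell_{i-1}\},\ell_i).$$

*Case 2: $x$ does not overflow and is positive.* Compute $P=\text{Locate}(z,x)$. Take $\sigma=+1$ and $\psi=\Phi(z,*)$. The update carries the record $(z,z,P)$.

*Case 3: $x$ does not overflow and is negative, and $u[z]$ is negative for all $u\in\Pi$.* Take $\sigma=-1$ and $\psi=\Phi(z,*)$.

*Case 4: $x$ does not overflow and is negative, and $u[z]$ is positive for some $u\in\Pi$.* Compute $(c,P,\ell)=\text{Kill}(z,u[z],x)$. Take $\sigma=+1$ and $\psi=\Phi(z,\ell)$. The update carries the record $(z,c,P)$.

After $M$ updates, choose one of them uniformly at random. If it carries a record, append that record to the list. This ends the epoch.

In every case $\|\psi\|^2\le D$ and
$$\sigma\big(\langle w,\psi\rangle-\tfrac12\big)\le0.\tag{3}$$
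In Case 1, (3) follows from the rule for adding literals. In Cases 2 and 3 it holds because $x$ is a counterexample. In Case 4 it holds because $\ell\in x\setminus z$ and the evaluation stopped without overflow.

*The analysis.* For each update in Case 2 or 4, fix a *witness*. In Case 2 this is any term close to $P$. In Case 4 it is the term given by Lemma 2, which contains $\bar\ell$. In both cases the witness survives $z$.

We designate some terms of $f$ as *framed*; initially there are none. The algorithm does not know which they are. We maintain the invariant that each framed term $T$ is satisfied by a point of $\Pi$ and has a frame $(S_T,R_T)$ with
$$S_T\subseteq T\subseteq S_T\cup R_T.\tag{4}$$
Call an update *informative* if it has a witness $T$ and either $T$ is not framed or $z$ is heavy for $R_T$. The designations change only when the update chosen at the end of an epoch is informative, as follows.

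- If its witness $T$ was not framed, it becomes framed with $(S_T,R_T)=(T\setminus c,\,c)$, where $c$ is the second entry of the new record. This is a frame by Lemma 1(b). Since $T$ is close to $P$, one of the new pool points satisfies it.
- If $T$ was framed, replace $R_T$ by $R_T\setminus\bar z$. Since $T$ survives $z$, (4) is preserved.

The second step removes more than $W$ literals from a set of initial size at most $9k$. It therefore occurs at most $e$ times for each term, and $(S_T,R_T)$ remains a frame. In particular,
$$\text{at most $k(e+1)$ epochs end with the choice of an informative update.}\tag{5}$$

**CLAIM 1** *For each epoch there is a vector $w^*$ with $\|w^*\|\le G$ such that $\sigma(\langle w^*,\psi\rangle-\frac12)$ is at least $1/4$ for every uninformative update of the epoch, and at least $-5/8$ for every informative one.*

**Proof:** For a framed term $T$, let
$$p_T(z)=\sum_{A\subseteq T\cap R_T,\ |A|\le d}\alpha_{|A|}\,\phi_{S_T,R_T,A}(z).$$
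By (2), $p_T(z)=q(|T\cap R_T\cap\bar z|)$ if $S_T$ survives $z$ and $z$ is light for $R_T$. Otherwise $p_T(z)=0$. With (4), this gives three facts.

- If $z$ kills $T$, then $|p_T(z)|\le1/(8k)$.
- If $T$ survives $z$ and $z$ is light for $R_T$, then $p_T(z)=1$.
- If $T$ survives $z$ and $z$ is heavy for $R_T$, then $p_T(z)=0$.

Form $w^*$ by adding up the coefficients of the $p_T$, so that
$$\langle w^*,\Phi(z,*)\rangle=\sum_{T\text{ framed}}p_T(z),\qquad \langle w^*,\Phi(z,\ell)\rangle=\sum_{T\text{ framed},\ \bar\ell\in T}p_T(z).$$
The absolute values of the coefficients of each $p_T$ sum to at most $2^d(9k+1)^d$. Hence $\|w^*\|\le G$.

In Case 1, fix a framed $T$ and consider the indices $i$ with $\bar\ell_i\in T$. The first contributes at most 1 to $8k\langle w^*,\psi\rangle$. At each later one $T$ has already been killed, so the contribution is at most $1/(8k)$. Thus $T$ contributes at most 2, and $\langle w^*,\psi\rangle\le2k/(8k)=1/4$.

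In Case 3, no framed term survives $z$, since a pool point $u$ satisfying such a term would make $u[z]$ positive. Hence $\langle w^*,\psi\rangle\le1/8$.

In Cases 2 and 4, $\langle w^*,\psi\rangle$ is a sum of at most $k$ numbers, each at least $-1/(8k)$. It is therefore at least $-1/8$. If the update is uninformative, the witness appears in this sum and contributes 1, so the sum is at least $7/8$. □

**CLAIM 2** *In every completed epoch, at least $M/14$ updates are informative.*

**Proof:** This is the usual analysis of the perceptron on inseparable data (compare Freund & Schapire, 1999). By (3), an update changes $\|w-w^*\|^2$ by
$$2\eta\sigma\langle w-w^*,\psi\rangle+\eta^2\|\psi\|^2\ \le\ -2\eta\sigma\big(\langle w^*,\psi\rangle-\tfrac12\big)+\frac\eta4.$$
By Claim 1, this is at most $-\eta/4$ for an uninformative update and at most $3\eta/2$ for an informative one. Initially $\|w-w^*\|^2\le G^2=M\eta/8$. If $b$ updates are informative, then
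$$0\le\frac{M\eta}8-\frac{(M-b)\eta}4+\frac{3b\eta}2,$$
which gives $b\ge M/14$. □

Whatever the history, the update chosen at the end of a completed epoch is thus informative with probability at least $1/14$. By (5), the expected number of completed epochs is at most $14k(e+1)=J/2$. By Markov's inequality, with probability at least $1/2$ the algorithm receives "Yes" before it completes $J$ epochs.

All weights are integer multiples of $\eta/(8k)$ and have absolute value at most $M\eta$. So the circuits for the hypotheses, and the total running time, are polynomial in $J$, $D$, $M$ and $n^{\log n}$. Each of these is at most $n^{O(\log n)}k^{O(d+e)}$, and the theorem follows. ∎

**COROLLARY 1** *For all $n$ and all $k\ge2$, the class of $k$-term DNF formulas over $n$ variables is exactly learnable with equivalence and membership queries in expected time*
$$\mathrm{poly}(n)\cdot2^{O(k^{1/3}\log^{4/3}k)}.$$
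*The expected number of equivalence queries is $2^{O(k^{1/3}\log^{4/3}k)}$, independently of $n$.*

**Proof:** Apply Theorem 2 with $N(k)$ variables, where $N^{O(\log N)}=2^{O(\log^2k)}$. Then apply Theorem 1, restarting whenever its bound on time or on equivalence queries is exceeded. □

**COROLLARY 2** *DNF formulas with $O(\log^3n/(\log\log n)^4)$ terms are exactly learnable with equivalence and membership queries in expected polynomial time.*

**Proof:** For such $k$ we have $k^{1/3}\log^{4/3}k=O(\log n)$. □

## 5. PAC Learnability of $k$-Term DNF Formulas

Corollary 1 carries over to the extended PAC model by the standard simulation of equivalence queries (Angluin, 1988). In that model we can prove more: the polynomial features may be replaced by an arbitrary agnostic learner for conjunctions.

**THEOREM 3** *There are $m=O(k\log^2k)$ and $\gamma=k^{-O(\log k)}$ with the following property. Given an agnostic learner for conjunctions with time $t$, the class of $k$-term DNF formulas over $n$ variables is learnable in the extended PAC model in time polynomial in $n$, $1/\epsilon$, $\log(1/\delta)$, $k^{\log k}$ and $t(m,\gamma)$.*

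An agnostic learner needs a fixed distribution, whereas in Section 4 the sets $z$ change with the hypothesis. We therefore learn the map $x\mapsto z(x)$ first, and only afterwards learn to judge $z(x)$. The last assertion of Lemma 2 makes this possible. It lets us build short proofs of negativity from only the first $r$ literals that kill each term.

We use the agnostic learner in the following way. A *template* on a finite set $\Xi$ consists of Boolean functions on $\Xi$: a *guard* $s$ and at most $m$ *bits* $b=(b_1,b_2,\dots)$. Its *members* are the functions $s\wedge C(b)$, where $C$ is a conjunction of literals. For real weights $\omega$ on $\Xi$, let $\omega(g)$ be the total weight of the points at which $g=1$.

Draw points with $s=1$ with probability proportional to $|\omega|$, label them by whether $\omega>0$, and give their bits to the agnostic learner. The error of a hypothesis $h$ is then a constant minus $\omega(s\wedge h(b))/Z$, where $Z\le\|\omega\|_1$ is the normalizing factor. (If $Z=0$ there is nothing to do.) So, given a list of templates, we can find a function $g=s\wedge h(b)$ with
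$$\omega(g)\ \ge\ \max_{g'\text{ a member of a listed template}}\omega(g')-\gamma\|\omega\|_1.\tag{6}$$
Since $\omega(g)$ can be computed, repeating each call and keeping the best result makes the failure probability exponentially small in the number of repetitions. We assume below that (6) always holds.

**LEMMA 4** *Let $2\le k\le n$, and put*
$$m=\lceil8kr(1+\ln4k^2)\rceil,\qquad \Lambda=kn(n+1)^r,\qquad \gamma=\frac1{16kn\Lambda}.$$
*Let $\mu$ and $\nu$ be explicitly given distributions on positive and negative assignments, respectively. With membership queries we can find a circuit $g$ of size $n^{O(\log n)}t(m,\gamma)$ with $\mu(g)-\nu(g)\ge1/(8k)$. The time is polynomial in this size bound and in the length of the input.*

**Proof:** We keep a pool $\Pi$ of assignments, initially empty. A term is *touched* if a point of $\Pi$ satisfies it. A *pass* has three steps.

*Step 1: short proofs for the negative examples.* For each $a$ in the support of $\nu$, start with $z=\emptyset$. While some $u\in\Pi$ has $f(u[z])=1$, call Kill$(z,u[z],a)$ and add the returned literal to $z$. Call the term given by Lemma 2 the *witness* of the call. Each added literal kills its witness, which had survived until then, so there are at most $k$ calls. The final set, denoted $\kappa(a)$, kills every touched term.

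*Step 2: predicting a small superset of $\kappa(a)$.* Give each pair $(a,\ell)$ with $\ell\in a$ the mass $\nu(a)$. The total mass is $n$. The pairs with $\ell\in\kappa(a)$ are *required*. They have mass at most $k$.

Let $T$ be a witness from Step 1 and let $\bar\ell_0\in T$. Let $F$ be a set of fewer than $r$ literals of $T$ whose variables precede that of $\ell_0$. The *cell* of $(T,\ell_0,F)$ is the set of pairs $(a,\ell_0)$ such that, among the literals of $T$ on those earlier variables, $a$ violates exactly the ones in $F$.

There are at most $\Lambda$ cells, and by Lemma 2 they cover the required pairs. The cells of one term $T$ are disjoint. They contain $(a,\ell)$ only if $\ell$ is among the first $r$ literals of $a$ that kill $T$. Hence the masses of all cells sum to at most $kr$.

We form a template for each pair $(c,P)$ returned in Step 1, each literal $\ell_0$, and each partial assignment $P'\supseteq c$ with $|P'\triangle P|\le4r$. Its guard at $(a,\ell)$ says that $\ell=\ell_0$ and that $a$ contains the literals of $P'\setminus c$ whose variables precede that of $\ell_0$. Its bits are the values of $a$ on the variables of $c$, of which there are at most $2k\le m$. Every cell is a member of one of these templates: take for $P'$ the set $T\cup c$ with the literals of $F\setminus c$ complemented, and use Lemma 1(b).

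We now cover the required pairs greedily. Let $\theta$ be the mass of the required pairs not yet covered. While $\theta>1/(4k)$, put
$$\omega(a,\ell)=\nu(a)\Big(\mathbf 1[(a,\ell)\text{ is required and not yet covered}]-\frac\theta{2kr}\Big).$$
The values of $\omega$ on the cells sum to at least $\theta-\theta/2$. So some cell has value at least $1/(8k\Lambda)$. Since $\|\omega\|_1\le n$, (6) gives a function $g$ with $\omega(g)\ge1/(16k\Lambda)$. Select $g$ and declare the pairs that it accepts covered.

Let $\Delta$ be the resulting decrease in $\theta$. Then $\Delta\ge\omega(g)\ge1/(16k\Lambda)$, so there are at most $16k^2\Lambda$ rounds. Also, $\omega(g)>0$ implies that the mass accepted by $g$ is at most $2kr\Delta/\theta$. In every round but the last we use $\Delta/\theta\le\ln(\theta/(\theta-\Delta))$, and in the last we use $\Delta/\theta\le1$. The selected functions therefore accept total mass at most $2kr(1+\ln4k^2)\le m/4$.

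For any assignment $x$, let $z(x)$ be the set of $\ell\in x$ such that some selected function accepts $(x,\ell)$. We have shown that
$$\Pr_{a\sim\nu}\big[\,|z(a)|>m\,\big]\le\frac14,\qquad \Pr_{a\sim\nu}\big[\,\kappa(a)\not\subseteq z(a)\,\big]\le\frac1{4k}.\tag{7}$$

*Step 3: judging $z(x)$.* If $|z(x)|>m$ with $\mu$-probability at least $1/2$, output the indicator of this event. By (7) it has the required advantage.

Otherwise, for each $x$ in the support of $\mu$ with $|z(x)|\le m$, put $c=z(x)$ and compute $P=\text{Locate}(c,x)$. For each partial assignment $P'$ with $|P'\triangle P|\le2r$, form a template on the examples $x'$. Its guard says that $P'\setminus c$ survives $z(x')$. It has one bit for each $\ell\in c$, which says that $\bar\ell\notin z(x')$. Apply (6) with $\omega=\mu-\nu$. If the result has $\omega(g)\ge1/(8k)$, output it. If not, add the test points of all these $P$ to $\Pi$ and begin a new pass.

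It remains to bound the number of passes. By Lemma 1(a), some one term $T$ is close to $\text{Locate}(z(x),x)$ for a set of $x$ of $\mu$-probability at least $1/(2k)$. It survives $z(x)$ for all of these $x$. By Lemma 1(b), the function "$T$ survives $z(x')$" is a member of one of the templates.

Suppose that $T$ is touched. Then every $\kappa(a)$ kills $T$, so by (7) this member has $\nu$-probability at most $1/(4k)$. By (6),
$$\omega(g)\ge\frac1{2k}-\frac1{4k}-2\gamma\ge\frac1{8k},$$
and the pass succeeds. Thus in an unsuccessful pass $T$ is untouched, and it becomes touched at the end of the pass. There are at most $k+1$ passes.

The output circuit consists of $n$ copies of each function selected in Step 2 of the last pass, together with one function from Step 3. This gives the size bound. ∎

**Proof of Theorem 3:** Take $m$ and $\gamma$ from Lemma 4 for $N(k)$ variables. Then $r=O(\log k)$, so they have the stated orders of magnitude. Let $B=k^{O(\log k)}t(m,\gamma)$ be the size bound in that lemma.

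First consider a $k$-term target over $N$ variables and a distribution on a labeled sample $X$. If the probability of the positive examples differs from $1/2$ by at least $1/(32k)$, a constant has accuracy at least $1/2+1/(32k)$. Otherwise, apply Lemma 4 to the two conditional distributions. Its circuit has accuracy at least $1/2+1/(16k)-1/(32k)$. Boosting (Freund, 1995) turns this advantage into a majority vote of $O(k^2\log|X|)$ such circuits that is correct on all of $X$.

Now let $f$ have $n$ variables, and draw a sample $X$. While some positive example is accepted by no block, build a block from it. For each component $g$, enlarge a set $U$ as in the proof of Theorem 1 until $g(x)=g(x^U)$ for all $x\in X$. With probability at least $3/4$ there are at most $k$ blocks and every $U$ has size at most $N$. If either bound is exceeded, build the blocks again.

For each component, use the preceding procedure to find a circuit that agrees with $g(x^U)$ on $X$. Substitute these circuits into the disjunction of the blocks. The result agrees with $f$ on $X$ and has size $\mathrm{poly}(n,k)\,B\log|X|$.

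By Occam's razor (Blumer, Ehrenfeucht, Haussler & Warmuth, 1987), the probability that some hypothesis described by $b$ bits is consistent with $X$ and has error greater than $\epsilon$ is at most $2^b(1-\epsilon)^{|X|}$. A sample of size polynomial in $n$, $B$, $1/\epsilon$ and $\log(1/\delta)$ makes this at most $\delta/2$. Repetition makes the total probability of all other failures at most $\delta/2$. ∎

**COROLLARY 3** *Let $\alpha>0$. Suppose that conjunctions are agnostically learnable in time $\exp(m^\alpha\,\mathrm{polylog}(m/\gamma))$. Then $k$-term DNF formulas are learnable in the extended PAC model in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))\cdot2^{\tilde O(k^\alpha)}$. In particular, $\log^cn$-term formulas are learnable in polynomial time for every $c<1/\alpha$.*

**Proof:** In Theorem 3, $m=\tilde O(k)$ and $\log(m/\gamma)=O(\log^2k)$. □

The hypothesis holds for $\alpha=1/3$ by the theorem of Diakonikolas, Kane and Ren (2025).

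## 6. Conclusions

We have shown that, with unrestricted hypotheses, the limiting number of terms for randomized polynomial-time exact learning is at least $(\log n)^{3-o(1)}$. In the extended PAC model we have shown that the exponent for $k$ terms is at most the exponent for agnostically learning a single conjunction over $k$ variables, whatever that exponent turns out to be. Both results come from learning to produce short proofs of negativity, whose failures confine the unknown part of a term to few variables.

We prove no lower bound and do not claim that $1/3$ is the optimal exponent. Two questions about the method remain. Our exact learner uses randomness to build blocks and to choose one update per epoch, and we do not know whether it can be made deterministic at the same cost. We also do not know whether Theorem 3 holds in the exact model for an arbitrary agnostic learner.
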